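# A Short Proof of the Recovery Condition for Sparse Approximations with *A Priori* Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divorra Escoda, Granai and Vandergheynst proved that Weighted Matching Pursuit selects atoms of the best $m$-term approximant as long as the residual energy exceeds an explicit threshold. This note derives their theorem, with the same constant, from three applications of the triangle inequality. The proof needs no exact recovery theorem, no matrix inverse and no singular value estimate. It covers the plain, orthogonal and weak algorithms together, and it also gives their rate of convergence. An example shows that the threshold can be attained. The companion theorem on Weighted Basis Pursuit Denoising receives a short direct proof as well.

**Index Terms**

Sparse Approximations, Greedy Algorithms, Cumulative Coherence, *A Priori* Knowledge, Weighted Matching Pursuit, Weighted Basis Pursuit Denoising.

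## I. Introduction

Compression and denoising often call for a description of a signal $f$ by a few atoms of a redundant dictionary. With $D$ the synthesis operator, the ideal description solves

$$\min_{\mathbf c}\|f-D\mathbf c\|^2\quad\text{s.t.}\quad\|\mathbf c\|_0\le m. \tag{1}$$

This problem is intractable in general, so one asks when a practical algorithm finds the right atoms. *Tropp* [3] gave a sufficient condition for Orthogonal Matching Pursuit (OMP), and *Gribonval and Vandergheynst* [4] extended it to general Matching Pursuits (MP). Both results require an incoherent dictionary. *Divorra Escoda, Granai and Vandergheynst* [1] relaxed this requirement by giving each atom a weight, which expresses how likely it is to be useful.

Their main theorem [1, Theorem 5] is the weighted recovery condition for greedy algorithms. Our purpose is to simplify its proof. The note contains:

- A self-contained proof of that theorem, valid for any weakness factor and any reference set of atoms (Section III-A).
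- The rate of convergence, from the same inequalities, and an example on the sharpness of the threshold (Sections III-B and III-C).
- An independent short proof of the corresponding results for convex relaxation, [1, Theorems 8 and 9] (Section IV).

## II. Recovery of General Signals: Known Results and Proofs

We first fix the notation.

- $\mathcal H$ is a real or complex Hilbert space, with inner product linear in the first variable, and $f\in\mathcal H$.
- $\{g_i:i\in\Omega\}$ is a finite or infinite dictionary of more than $m$ unit vectors. The weights are $w_i\in(0,1]$, and the weighted atoms are $\phi_i\triangleq w_ig_i$.
- The weighted cumulative coherence is
$$\mu_1^w(k)\triangleq\sup_{|\Lambda|\le k}\ \sup_{i\notin\Lambda}\ \sum_{j\in\Lambda}|\langle\phi_j,\phi_i\rangle|,\qquad 0\le k\le m.$$
Requiring $|\Lambda|=k$, as in [1], gives the same number. For unit weights we write $\mu_1(k)$.
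- $\Gamma\subset\Omega$ is a reference set with $1\le|\Gamma|\le m$. The orthogonal projection onto the span of its atoms is $P$, and $e\triangleq f-Pf$.
- The quality of the weights is measured by
$$\epsilon_{max}\triangleq\max_{j\in\Gamma}(1-w_j^2),\qquad \bar w\triangleq\sup_{i\notin\Gamma}w_i,\qquad w_{min}\triangleq\min_{j\in\Gamma}w_j.$$

### A. Greedy Algorithms: Weighted-MP/OMP

Fix a weakness factor $\alpha\in(0,1]$ and set $r_0=f$. At step $n\ge0$, both algorithms select an index $i_n$ with

$$|\langle r_n,\phi_{i_n}\rangle|\ge\alpha\sup_{i\in\Omega}|\langle r_n,\phi_i\rangle|. \tag{2}$$

Weighted-MP then sets $r_{n+1}=r_n-\langle r_n,g_{i_n}\rangle g_{i_n}$. Weighted-OMP obtains $r_{n+1}$ by subtracting from $f$ its projection onto the span of $g_{i_0},\dots,g_{i_n}$. In both cases $f-r_n$ is a combination of the atoms selected before step $n$, and

$$\|r_{n+1}\|^2\le\|r_n\|^2-|\langle r_n,g_{i_n}\rangle|^2. \tag{3}$$

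Indeed, the MP update gives equality, and the projection does at least as well.

***Theorem** 1:* (*Divorra Escoda, Granai & Vandergheynst* [1, Theorem 5]) Let $f_m^{opt}$ be a best $m$-term approximant of $f$, with atoms indexed by $\Gamma$. Let $\alpha=1$, $\eta\ge0$ and $\mu_1^w(m-1)+\mu_1^w(m)<1-\epsilon_{max}$. Then $i_n\in\Gamma$ whenever

$$\|r_n\|^2>\|f-f_m^{opt}\|^2(1+\eta)^2\left(1+\frac{m\,\bigl(1-\mu_1^w(m-1)-\epsilon_{max}\bigr)\,\bar w^2}{\bigl(1-\mu_1^w(m-1)-\mu_1^w(m)-\epsilon_{max}\bigr)^2}\right). \tag{4}$$

The factor $1+\eta$ allows for a nearly best approximant when no best one exists.

*1) The Matrix Argument:* The proof in [1] follows [3] and [4]. It splits the ratio between the largest wrong correlation and the largest correct one into two terms. One term is controlled by an exact recovery estimate imported from [2], whose prototype in [3] uses the pseudo-inverse, duality of operator norms and a Neumann series. The other is controlled by a singular value decomposition and a lower bound on the spectrum of the Gram matrix.

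*2) The Largest Coefficient Argument:* A more elementary device is to test the residual against the atom carrying its largest coefficient. It is used by *Donoho, Elad and Temlyakov* [5] for noisy signals, and by *Foucart and Rauhut* [6, Ch. 5] for exactly sparse signals under a cumulative coherence condition. Refinements are due to *Herzet, Drémeau and Soussen* [7] and *Makurin, Malykhin, Ryutin and Temlyakov* [8, Theorem 1.2]. These are the arguments closest to ours. In the noisy case they give thresholds on the coefficients, whereas (4) is a threshold on the energy.

We borrow this device. We also borrow the bound of an energy by an $\ell_1$ norm times a maximal correlation, which is standard in greedy approximation (see *DeVore and Temlyakov* [9]). Our contribution is the observation that these two facts alone give the exact constant in (4), so that both halves of the matrix argument can be dropped.

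### B. Convex Relaxation

The analysis of Weighted Basis Pursuit Denoising (WBPDN) in [1] adapts that of *Tropp* [10]. It passes through three lemmas and a quoted proposition. In Section IV we keep Tropp's idea of projecting the wrong atoms onto the span of the correct ones. We apply it to the first order optimality conditions, whose use for support recovery is familiar from *Fuchs* [11].

## III. Greedy Algorithms with *A Priori* Information

### A. Recovery of Correct Atoms

***Definition** 1:* We set

$$A\triangleq1-\epsilon_{max}-\mu_1^w(m-1),\qquad B\triangleq\mu_1^w(m).$$

***Theorem** 2:* Let $\Gamma$ be any reference set such that $B<\alpha A$. If a residual of Weighted-MP/OMP satisfies

$$\|r_n\|^2>\|e\|^2\left(1+\frac{mA\bar w^2}{(\alpha A-B)^2}\right), \tag{5}$$

then $i_0,\dots,i_n$ all belong to $\Gamma$.

Theorem 1 follows by taking $\alpha=1$. Indeed, every approximant built on $\Gamma$, whether best or nearly best, has error at least $\|e\|$, so (4) implies (5).

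*Proof:* Suppose that the first index outside $\Gamma$ is selected at a step $k\le n$. All earlier indices lie in $\Gamma$, so

$$r_k=e+h,\qquad h=\sum_{j\in\Gamma}x_j\phi_j$$

for some scalars $x_j$. Let $X=|x_p|$ be the largest of the $|x_j|$, and let $M=\max_{j\in\Gamma}|\langle h,\phi_j\rangle|$. Since $e$ is orthogonal to the atoms of $\Gamma$, we also have $M=\max_{j\in\Gamma}|\langle r_k,\phi_j\rangle|$. Expanding $h$ three times, and using (2) in the second line, we get

$$M\ \ge\ |\langle h,\phi_p\rangle|\ \ge\ w_p^2X-\mu_1^w(m-1)X\ \ge\ AX, \tag{6}$$

$$\alpha M\ \le\ |\langle e+h,\phi_{i_k}\rangle|\ \le\ \bar w\|e\|+BX, \tag{7}$$

$$\|h\|^2=\sum_{j\in\Gamma}x_j\langle\phi_j,h\rangle\ \le\ mXM. \tag{8}$$

By (6), $X\le M/A$. Hence (7) gives $M\le A\bar w\|e\|/(\alpha A-B)$, and (8) gives

$$\|r_k\|^2-\|e\|^2=\|h\|^2\le\frac{mM^2}{A}\le\frac{mA\bar w^2}{(\alpha A-B)^2}\,\|e\|^2.$$

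Since $\|r_n\|\le\|r_k\|$, this contradicts (5). ■

The important point is to keep the factor $M$ in (8). Bounding the energy by the coefficients alone gives $\|h\|^2\le m(1+\mu_1^w(m-1))X^2$, which would put $1+\mu_1^w(m-1)$ in place of $A$ in the numerator of (5). A wrong selection forces both the coefficients and the correlations to be small, and (8) uses both.

### B. Rate of Convergence

***Corollary** 1:* Under the hypotheses of Theorem 2, including (5), for all $0\le l\le n$ and all $E\ge\|e\|$,

$$\|r_n\|^2-E^2\le\left(1-\frac{\alpha^2A}{m}\right)^{n-l}\left(\|r_l\|^2-E^2\right). \tag{9}$$

The choice $E=(1+\eta)\|f-f_m^{opt}\|$ gives the rate in [1, Theorem 6].

*Proof:* By Theorem 2, each $r_k$ with $k<n$ has the form $e+h$ used above. Inequalities (6) and (8) hold for every $h$ in the span of the atoms of $\Gamma$, and they give $M^2\ge A\|h\|^2/m$. By (2), (3) and $w_{i_k}\le1$,

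$$\|r_{k+1}\|^2-\|e\|^2\le\|h\|^2-\alpha^2M^2\le\theta\left(\|r_k\|^2-\|e\|^2\right),$$

where $\theta=1-\alpha^2A/m\in[0,1)$. Iterating yields $\|r_n\|^2\le\theta^{n-l}\|r_l\|^2+(1-\theta^{n-l})\|e\|^2$. It remains to use $\|e\|\le E$. ■

### C. Example: Sharpness of the Threshold

Equiangular dictionaries are the usual test for coherence conditions (see, e.g., [12]). Take unit weights, $\Gamma=\{1,\dots,m\}$, and unit vectors $g_0,\dots,g_m$ with all pairwise inner products equal to $-\mu\le0$. Then $A=1-(m-1)\mu$ and $B=m\mu$. Such vectors exist whenever $B<\alpha A$, because the prescribed Gram matrix has the positive eigenvalues $1+\mu$ and $1-B$.

Let $s=g_1+\dots+g_m$ and $u=g_0+(\mu/A)s$. The vector $u$ is orthogonal to the atoms of $\Gamma$, and

$$\kappa\triangleq\|u\|^2=\langle u,g_0\rangle=1-\frac{B^2}{mA}>1-\frac1m.$$

Consider $f=ts-u$ with $t=\kappa/(\alpha A-B)$, so that $e=-u$. We have $\langle f,g_j\rangle=tA$ for $j\in\Gamma$, and $\langle f,g_0\rangle=-tB-\kappa=-\alpha tA$. Rule (2) therefore permits the wrong choice $i_0=0$, while

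$$\|r_0\|^2=\kappa+t^2mA=\|e\|^2\left(1+\kappa\,\frac{mA}{(\alpha A-B)^2}\right).$$

Moreover, $\Gamma$ is an optimal set. By symmetry, omitting an atom whose coefficient in $f$ is $c$ leaves a projection error $|c|\sqrt\kappa$. The coefficient of $g_0$ is $-1$. The others equal $t-\mu/A$, which is at least $1$ because

$$(1+\mu/A)(\alpha A-B)\le(1+\mu/A)(A-B)=\kappa-2(m-1)\mu\le\kappa.$$

Thus, on these dictionaries, the fraction in (5) is optimal up to the factor $\kappa>1-1/m$. For $\mu=0$ the threshold is attained exactly. In particular, the factor $m$ is necessary, although it is missing from the intermediate formula for general $\alpha$ printed in [1, Eq. (26)].

## IV. Convex Relaxation with *A Priori* Information

In this section $\mathcal H=\mathbb R^d$, the dictionary is finite, and $\tau,\gamma>0$. Subset selection and WBPDN are the problems

$$(P_0)\qquad\min_{\mathbf c}\ \|f-D\mathbf c\|^2+\tau^2\|\mathbf c\|_0,$$

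$$(P_1^w)\qquad\min_{\mathbf b}\ \frac12\|f-D\mathbf b\|^2+\gamma\sum_{i\in\Omega}\frac{|b_i|}{w_i}.$$

### A. Preliminary Observations

Let $\mathbf c$ solve $P_0$, with support $\Gamma$ of size $m$. The atoms of $\Gamma$ are linearly independent, since otherwise one could be removed at no cost in error. Optimality of the coefficients gives $D\mathbf c=Pf$. Finally, adding $\langle e,g_i\rangle g_i$ to the approximant lowers the squared error by $\langle e,g_i\rangle^2$ and raises the penalty by at most $\tau^2$. Hence

$$|\langle e,g_i\rangle|\le\tau\qquad(i\in\Omega). \tag{10}$$

We write $G$ for the Gram matrix of $(g_j)_{j\in\Gamma}$, and $\|\cdot\|_{\infty,\infty}$ for the operator norm on $\ell_\infty$.

***Definition** 2:* ([1]) The Weighted Recovery Factor $\rho$ is the maximum, over $i\notin\Gamma$, of $\sum_{j\in\Gamma}|y_j|$, where $P\phi_i=\sum_{j\in\Gamma}y_j\phi_j$.

### B. Recovery of Correct Atoms by WBPDN

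***Theorem** 3:* Suppose that $\rho<1$ and $\gamma\ge\tau\bar w/(1-\rho)$. Then $P_1^w$ has a unique solution $\mathbf b$. It is supported in $\Gamma$, and

$$\|\mathbf c-\mathbf b\|_\infty\le\frac{\gamma}{w_{min}}\|G^{-1}\|_{\infty,\infty}. \tag{11}$$

In particular, $b_j\ne0$ whenever $|c_j|$ exceeds the right-hand side of (11).

For the smallest admissible $\gamma$, these are the four assertions of [1, Theorem 8].

*Proof:* The cost is continuous and coercive, so a minimizer exists. Let $\mathbf b$ be any minimizer, and put $r=f-D\mathbf b$ and $x_i=b_i/w_i$. Optimality in each single variable $x_i$ gives

$$|\langle r,\phi_i\rangle|\le\gamma,\qquad x_i\langle r,\phi_i\rangle=\gamma|x_i|. \tag{12}$$

Let $z=\sum_{i\notin\Gamma}x_i\phi_i$, $S=\sum_{i\notin\Gamma}|x_i|$ and $q=z-Pz$. Then $r-Pr=e-q$, and the coefficients of $Pz$ on $(\phi_j)_{j\in\Gamma}$ have $\ell_1$ norm at most $\rho S$. By (12),

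$$\gamma S=\langle r,z\rangle=\langle r,Pz\rangle+\langle e-q,q\rangle\le\gamma\rho S+\langle e,q\rangle-\|q\|^2.$$

Using $\gamma(1-\rho)\ge\tau\bar w$ and then (10), we obtain

$$\tau\bar wS+\|q\|^2\le\langle e,q\rangle=\langle e,z\rangle\le\tau\bar wS. \tag{13}$$

Hence $q=0$, and the first inequality of (13) then forces $S=0$.

Every minimizer is therefore supported in $\Gamma$. On such vectors the cost is strictly convex, which proves uniqueness. Finally, the entries of $G(\mathbf c-\mathbf b)_\Gamma$ are the numbers $\langle r,g_j\rangle$, $j\in\Gamma$. By (12) their moduli are at most $\gamma/w_{min}$, and (11) follows. ■

The proof in [1] uses a strict form of (10), which can fail. For an orthonormal dictionary and $f=2\tau g_1+\tau g_2$, the sparsest solution of $P_0$ leaves $e=\tau g_2$. The term $\|q\|^2$ in (13) takes care of this boundary case.

### C. Bounds in Terms of the Weighted Cumulative Coherence

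***Corollary** 2:* Let $B<A$ and $\gamma=\tau\bar wA/(A-B)$. Then the solution of $P_1^w$ is unique and supported in $\Gamma$. If also $\mu_1(m-1)<1$, then

$$\|\mathbf c-\mathbf b\|_\infty\le\frac{\tau\,\bar w\,A}{w_{min}\,(A-B)\,(1-\mu_1(m-1))}.$$

This is [1, Theorem 9], with the positivity of its denominators made explicit.

*Proof:* Let $i\notin\Gamma$ and $P\phi_i=\sum_{j\in\Gamma}y_j\phi_j$. By linear independence, there is $h=\sum_{j\in\Gamma}x_j\phi_j$ with $\langle h,\phi_j\rangle=\operatorname{sign}y_j$ for all $j\in\Gamma$. For this $h$ we have $M\le1$, so (6) gives

$$\sum_{j\in\Gamma}|y_j|=\langle h,\phi_i\rangle\le BX\le B/A.$$

Thus $\rho\le B/A$, and Theorem 3 applies. With unit weights, (6) reads $\|G\mathbf x\|_\infty\ge(1-\mu_1(m-1))\|\mathbf x\|_\infty$. This gives $\|G^{-1}\|_{\infty,\infty}\le1/(1-\mu_1(m-1))$, which we insert in (11). ■

## V. Conclusions

The recovery condition for Weighted-MP/OMP follows from the three inequalities (6)–(8), applied at the first wrong selection. Two of them also give the rate of convergence. The reference set need not be optimal, so best and nearly best approximants are covered together. With unit weights, the argument proves the robustness condition of [4]. For WBPDN, the first order conditions lead to the single chain (13), which excludes every wrong atom.

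## References

[1] O. Divorra Escoda, L. Granai, and P. Vandergheynst, "On the use of *a priori* information for sparse signal approximations," ITS, EPFL, Tech. Rep. 23/2004. Journal version in *IEEE Trans. Signal Processing*, 2006. Numbering refers to the report.

[2] ——, "On the use of *a priori* information for sparse signal representations," ITS, EPFL, Tech. Rep. 18.2004, 2004.

[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[4] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," IRISA, Publication interne 1619, 2004.

[5] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inform. Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

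[7] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," arXiv:1401.7533, 2014.

[8] M. Makurin, Yu. Malykhin, K. Ryutin, and V. Temlyakov, "Some theoretical and practical results on noisy signals recovery," arXiv:2609.11765, 2026.

[9] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[10] J. A. Tropp, "Just relax: Convex programming methods for subset selection and sparse approximation," ICES, University of Texas at Austin, Tech. Rep., 2004.

[11] J. J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, no. 6, 2004.

[12] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Coherence-based partial exact recovery condition for OMP/OLS," arXiv:1211.7283, 2012.
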